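# Optimistic Policy Optimization with Partially Adversarial Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for adversarial Markov decision processes (MDPs) usually require fixed transitions. We consider episodic MDPs with bandit feedback in which an adversary chooses all costs, and also the transitions at $\Lambda$ of the $H$ steps. The best previous bounds scale as $\sqrt{S^{2\Lambda+1}A^{\Lambda+1}K}$ if these steps are known, and as $K^{2/3}$ if they are not. For known steps we prove $\tilde O(H^2\sqrt{S^{\Lambda+2}A^{\Lambda+1}K})$ regret, and show that the exponents of $S$, $A$ and $K$ are optimal for every $\Lambda\ge1$. For unknown steps we keep the $\sqrt K$ rate at the price of a factor $\binom{H-1}{\Lambda}^{1/2}$, with a nearly matching lower bound. These bounds are attained in exponential time. A closed-form policy optimization variant also has $\sqrt K$ regret with unknown steps, with a larger power of $S$, and runs in polynomial time for all $\Lambda$.

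## 1 Introduction

Policy optimization methods improve a policy separately at each state. Efroni et al. (2020) showed that such methods can learn with unknown transitions and bandit feedback, provided that each update uses an optimistic evaluation of the policy just played. Their algorithm, POMD, needs the transitions to be the same in every episode. Some restriction is necessary: if an adversary controls all transitions, the regret is exponential in the horizon (Tian et al., 2021).

Schlisselberg et al. (2026) introduced an intermediate model, in which the transitions are adversarial at a fixed set of $\Lambda$ steps. It covers, for example, Markov games whose opponent can affect the state only a few times per episode. Their results (Table 1) leave two questions unanswered. How fast must the regret grow with $\Lambda$? Can $\sqrt K$ regret, exponential only in $\Lambda$, be obtained without knowing which steps are adversarial? We answer both:

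1. For known steps, we reduce the power of $S$ under the square root from $2\Lambda+1$ to $\Lambda+2$ (Section 6). We prove that this power is optimal (Section 7).
2. For unknown steps, we obtain $\sqrt K$ regret. The optimal coefficient grows as $\Theta(HSA/\Lambda)^{\Lambda/2}$. If $\Lambda$ is unknown too, the rate $\sqrt K$ is still attainable, but the exponential factor has to be squared.

The key is the regret decomposition of POMD into a bias term, a mirror descent term and an optimism term. We run POMD under many guesses of the adversarial steps. Only the bias term involves the wrong guesses. That term concerns the policy actually played, so it can be bounded by an observable quantity. The learner can therefore *audit* each guess and discard it before it does much harm.

**Table 1.** Regret with $\Lambda$ adversarial steps, $S$ states, $A$ actions and $K$ episodes. Logarithms and factors of at most $H^3$ are omitted. Update (P) takes polynomial time, and update (M) does not.

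| Algorithm | Regret | Learner knows | Comparator policies |
|---|---|---|---|
| Schlisselberg et al. | $\sqrt{S^{2\Lambda+1}A^{\Lambda+1}K}$ | the steps | Markov |
| Same, consecutive steps only | $\sqrt{S^{3}A^{\Lambda+1}K}$ | the steps | Markov |
| Same, by a reduction | order $K^{2/3}$ | not the steps | Markov |
| **This work, (M)** | $\sqrt{S^{\Lambda+2}A^{\Lambda+1}K}$ | the steps | Markov |
| **This work, (M)** | $\sqrt{\binom{H-1}{\Lambda}S^{\Lambda+2}A^{\Lambda+1}K}$ | only $\Lambda$ | Markov |
| **This work, (P)** | $\sqrt{\binom{H-1}{\Lambda}S^{2\Lambda+1}A^{\Lambda+1}K}$ | only $\Lambda$ | all |
| **This work, (M)** | $\binom{H-1}{\Lambda}S^{\Lambda+2}A^{\Lambda+1}\sqrt K$ | neither | Markov |

## 2 Preliminaries

**Partially Adversarial MDPs.** There are $S\ge2$ states, $A\ge2$ actions and $K$ episodes of length $H$, each starting at $s_1$. Before episode $k$, an adversary chooses costs $c_h^k(s,a)\in[0,1]$ for $h\in[H]$ and kernels $p_h^k$ for $h\in[H-1]$. These may depend on earlier episodes, but not on the learner's randomness in episode $k$.

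There are a fixed set $G^\star\subseteq[H-1]$ and unknown kernels $p_h$ such that $p_h^k=p_h$ whenever $h\notin G^\star$. The learner observes only its trajectory $(s_h^k,a_h^k)_h$ and the costs $\ell_h^k=c_h^k(s_h^k,a_h^k)$.

A *policy* chooses actions, possibly at random, from the states and actions seen so far in the episode. A mixture of policies is again a policy. A policy is *Markov* if it uses only the current step and state. Let $V^{k,\pi}$ be the expected cost of $\pi$ in episode $k$. For a class $\Pi$,
$$\mathrm{Regret}(\Pi)=\sum_{k,h}\ell_h^k-\min_{\pi\in\Pi}\sum_kV^{k,\pi}.$$
Over Markov policies the minimum is attained by a deterministic one, by multilinearity.

**Notations and Definitions.** A *guess* is a set $G\subseteq[H-1]$. It is *valid* if $G\supseteq G^\star$. Cutting $[H]$ after each element of $G$ gives $|G|+1$ *segments*, of lengths $l_i$. The *width* $W(G)$ is a product over segments, with factor $A$ if $l_i=1$ and $SA$ otherwise. We also set
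$$W^\circ(G)=\min_{G'\supseteq G}W(G')=\prod_i\min\{SA,A^{l_i}\},\qquad W_\Lambda=\binom{H-1}{\Lambda}(SA)^{\Lambda+1}.$$

We allow sub-stochastic kernels, whose missing mass ends the episode at no further cost. For $\delta\in(0,1)$ let $\iota=\ln(8HS^2AK/\delta)$. The notation $\tilde O$ hides powers of $\iota$.

## 3 Related Work

**Fixed Transitions:** Jin et al. (2020) obtained $\sqrt K$ regret for adversarial costs by combining upper occupancy bounds with the implicit exploration of Neu (2015). Efroni et al. (2020), building on Cai et al. (2020), obtained $K^{2/3}$ by policy optimization, and Luo et al. (2021) improved this to $\sqrt K$. The minimax rate for $\Lambda=0$ is now known (Li and Tsuchiya, 2026; Zhang, 2026), and we do not improve on it.

**Adversarial Transitions:** The fully adversarial problem is hard both computationally (Abbasi-Yadkori et al., 2013) and statistically (Tian et al., 2021; Wang et al., 2026). The bound of Jin et al. (2023) grows with the total corruption of the transitions, which can be linear in $K$ here. Liu et al. (2026) obtain $\sqrt K$ regret against the empirical Nash value, a weaker benchmark than ours.

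The closest work is Schlisselberg et al. (2026). The flows of Section 4 are a form of their conditioned occupancy measures.

**Mirror Descent and Model Selection:** Our log-sum-exp backup is mirror descent with conditional entropy (Neu et al., 2017). When every step is adversarial, it is essentially the update of Kozuno et al. (2021). Update (M) follows EXP4 (Auer et al., 2002).

Corralling (Agarwal et al., 2017) is the standard way to combine adversarial bandit algorithms. We instead discard candidates that violate their own guarantee, as Pacchiano et al. (2020) do in stochastic problems. Candidate-dependent step sizes follow Bubeck et al. (2017).

## 4 Records and Flows

Fix a guess $G$. The *record* of a path $\tau=(s_1,a_1,\dots,s_h,a_h)$ is the list $m=(s_j,a_j,s_{j+1})_{j\in G,\,j<h}$. Its *summary* is $z=(m,s_h,a_h)$. Let $\mathcal Z_h$ be the set of summaries at step $h$, and write $c_h^k(z)=c_h^k(s_h,a_h)$.

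Let $\pi(\tau)$ be the product of the action probabilities of $\pi$ along $\tau$. For kernels $p'$, define the *flow* and the *adversary's weight* by
$$q^\pi(z;p')=\sum_{\tau\text{ with summary }z}\pi(\tau)\prod_{j<h,\,j\notin G}p'_j(s_{j+1}|s_j,a_j),\qquad \rho_k(z)=\prod_{j<h,\,j\in G}p_j^k(s_{j+1}|s_j,a_j).$$
For valid $G$ we write $q^\pi(z)=q^\pi(z;p)$. This quantity does not depend on $k$.

**Lemma 1.** *If $G$ is valid, then $\pi$ produces the summary $z$ in episode $k$ with probability $\rho_k(z)q^\pi(z)$. Moreover,*
$$q^\pi(z)\le1,\qquad\sum_{z\in\mathcal Z_h}q^\pi(z)\le S^{|G|},\qquad\sum_{z\in\mathcal Z_h}\rho_k(z)\le W(G).$$

*Proof.* The first claim follows by summing path probabilities, and it holds for any kernels at the steps of $G$. Kernels that move deterministically to the recorded states give $q^\pi(z)\le1$. Uniform kernels give the second inequality.

For the third, sum over the segments from last to first. Given its initial state, a segment contributes its final state-action pair. There are $A$ choices if it has one step, and at most $SA$ otherwise. Each recorded next state sums out to one. ∎

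## 5 Extended Value Difference Lemma

We use the following form of Lemma 1 of Efroni et al. (2020).

**Lemma 2.** *Let $\pi$ have value $V^\pi$ and visit probabilities $d_h(s,a)$ in a sub-stochastic MDP $(p',c')$. For any functions $Q_h$ and $V_h$, with $p'_HV_{H+1}:=0$,*
$$V_1(s_1)-V^\pi=\sum_{h,s,a}d_h(s,a)\big(V_h(s)-Q_h(s,a)\big)+\sum_{h,s,a}d_h(s,a)\big(Q_h-c'_h-p'_hV_{h+1}\big)(s,a).$$

*Proof.* The $Q$ terms cancel. The $V$ terms telescope because $\sum_ad_{h+1}(s',a)=\sum_{s,a}d_h(s,a)p'_h(s'|s,a)$. ∎

## 6 Policy Optimization with Unknown Adversarial Steps

Let $n_h^k(s,a,s')$ be the transition counts before episode $k$, and $\bar p_h^k$ the empirical kernel (zero at unvisited pairs). For each $(s,a,s')$ put
$$\theta_h^k=\min\Big\{1,\sqrt{\iota/n_h^k(s,a,s')}\Big\},\qquad\underline p_h^k=(1-\theta_h^k)^2\,\bar p_h^k,\qquad r_h^k=\Big(\frac{1-\theta_h^k}{1+\theta_h^k}\Big)^2.$$

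Suppose that episode $k$ is played under the guess $G_k$, with records $m_h^k$ and summaries $z_h^k$. Its *optimistic model* keeps only the observed transition at each guessed step:
$$\hat p_h^k(s'|s,a)=\begin{cases}\mathbb 1\{(s,a,s')=(s_h^k,a_h^k,s_{h+1}^k)\},&h\in G_k,\\ \underline p_h^k(s'|s,a),&h\notin G_k.\end{cases}\tag{6.1}$$
In this model, a policy $\pi$ visits $(s,a)$ at step $h$ with probability $q^\pi(m_h^k,s,a;\underline p^k)$.

In place of an upper occupancy bound, we make the cost estimates optimistic by discounting them along the observed path:
$$\kappa_h^k=\prod_{j<h,\,j\notin G_k}r_j^k(s_j^k,a_j^k,s_{j+1}^k).$$

> **Algorithm 1: Audited POMD**
>
> **Require:** a family $\mathcal G$ of guesses and step sizes $\eta_G>0$.
>
> Set $\gamma_G=H^2\eta_G$. Each guess starts active, with $L(G)=U(G)=0$ and a uniform policy $\pi^G$.
>
> **For** $k=1,\dots,K$:
>
> 1. *Rollout.* For active $G$, let $\mu_k(G)=\frac{\eta_G}{|\mathcal G|}e^{\eta_G(\lambda_k-L(G))}$, with $\lambda_k$ chosen so that these sum to one. Draw $G_k\sim\mu_k$ and play $\pi^{G_k}$. Write $\eta,\gamma$ for $\eta_{G_k},\gamma_{G_k}$.
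> 2. *Policy evaluation.* Set
> $$w_h^k=\mu_k(G_k)\,q^{\pi^{G_k}}(z_h^k;\underline p^k),\qquad\omega_h^k=\frac{\kappa_h^k}{w_h^k+\gamma},\qquad\hat c_h^k(s,a)=\omega_h^k\ell_h^k\,\mathbb 1\{(s,a)=(s_h^k,a_h^k)\}.$$
> 3. *Policy improvement.* Update $\pi^{G_k}$ by rule (P) or (M), which returns $v_k\ge0$. Add $v_k$ to $L(G_k)$.
> 4. *Audit.* Add $\gamma\sum_h\omega_h^k$ to $U(G_k)$. If $U(G_k)>\gamma HW(G_k)K+H\iota$ and another guess is active, deactivate $G_k$.

One of the following two rules is used throughout.

**Update (P).** The policy is a table $\pi_h(a|m,s)$. For $h=H,\dots,1$ and all $s,a$, compute
$$Q_h^k=\hat c_h^k+\hat p_h^kV_{h+1}^k,\qquad V_h^k(s)=-\frac1\eta\ln\sum_a\pi_h(a|m_h^k,s)e^{-\eta Q_h^k(s,a)},$$
with $Q_H^k=\hat c_H^k$. Multiply $\pi_h(a|m_h^k,s)$ by $e^{\eta(V_h^k(s)-Q_h^k(s,a))}$ and return $v_k=V_1^k(s_1)$. For this rule, let $\Pi$ be the class of all policies and $R(G)=S^{|G|}$.

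**Update (M).** The policy is a mixture $\nu$ of deterministic Markov policies, initially uniform. Let $\hat V_k^\pi$ be the value of $\pi$ in $(\hat p^k,\hat c^k)$. Return
$$v_k=-\frac1\eta\ln\sum_\pi\nu(\pi)e^{-\eta\hat V_k^\pi}$$
and multiply $\nu(\pi)$ by $e^{\eta(v_k-\hat V_k^\pi)}$. For this rule, let $\Pi$ be the class of Markov policies and $R(G)=S$.

**Theorem 1.** *Fix a valid $G\in\mathcal G$. With probability at least $1-\delta$,*
$$\mathrm{Regret}(\Pi)\le\frac{5HR(G)\iota}{\eta_G}+2H^3K\sum_{G'\in\mathcal G}\eta_{G'}W(G')+4H|\mathcal G|\iota+13H^2S\sqrt{AK\iota}.$$

*Proof sketch.* The full proof is in Appendix A. Define
$$u_k=\frac{\mu_k(G_k)}{\eta_{G_k}}\big(1-e^{-\eta_{G_k}v_k}\big),\qquad\tilde V_k^\pi=\mathbb 1\{G_k=G\}\sum_hq^\pi(z_h^k)\,\omega_h^k\ell_h^k.$$
The regret against $\pi$ equals
$$\underbrace{\sum_k\Big(\sum_h\ell_h^k-u_k\Big)}_{\rm(i)}+\underbrace{\sum_k\big(u_k-\tilde V_k^\pi\big)}_{\rm(ii)}+\underbrace{\sum_k\big(\tilde V_k^\pi-V^{k,\pi}\big)}_{\rm(iii)}.\tag{6.2}$$

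**Term (i): Bias.** On every trajectory, and under any guess, the bias is at most the discounting loss plus twice the increment of $U$. A counting argument bounds the former, and the audit bounds the latter.

**Term (ii): Mirror descent.** The flow $q^\pi$ is the same in all episodes, so the updates telescope. Deactivating other guesses can only help.

**Term (iii): Optimism.** Under a valid guess, the discounted estimates are biased downward. The same concentration bound shows that a valid guess passes its audit. ∎

**Corollary 1.** *Let $|G^\star|=\Lambda$, and let $R=S^\Lambda$ for (P) and $R=S$ for (M). Up to an additive $13H^2S\sqrt{AK\iota}$, Algorithm 1 can be tuned to have the following regret with probability at least $1-\delta$.*

*(a) If $G^\star$ is known: $O(H^2\sqrt{R\,W(G^\star)K\iota})$, where $W(G^\star)\le(SA)^{\Lambda+1}$. For (M), $W$ may be replaced by $W^\circ$.*

*(b) If only $\Lambda$ is known: $O(H^2\sqrt{R\,W_\Lambda K\iota})$.*

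*(c) If neither is known: $O(H^3R\,W_\Lambda\sqrt K\,\iota)$.*

An upper bound on $\Lambda$ suffices in (b), since $G^\star$ can always be enlarged.

**Remark 6.1 (Running time).** Update (P) touches only the entries indexed by the observed records. Steps 2 and 3 therefore take $O(HS^2A)$ arithmetic operations, and untouched entries need not be stored. In (a) and (b), $\mu_k$ is a softmax in which all unplayed guesses share one weight. The total time is then polynomial in $S,A,H,K$, with degree independent of $\Lambda$.

## 7 Lower Bounds

The following bounds concern expected regret against Markov policies, with an oblivious adversary. They hold for all $K\ge K_0(S,A,H)$, and are proved in Appendix B.

**Theorem 2.**

*(a) For every $G^\star$, even if it is known, every algorithm has worst-case regret at least*
$$\tfrac1{100}\sqrt{(1-1/S)^{|G^\star|+1}\,W^\circ(G^\star)\,K}.$$

*(b) Let $S\ge4$, $H-1\ge2(\Lambda+1)\log_2S$, $B\ge1$, and $N_\Lambda=\big(\frac{HSA}{32(\Lambda+1)}\big)^{\Lambda+1}$. Suppose that an algorithm is not told $G^\star$ and has regret at most $B\sqrt K$ whenever $G^\star=\emptyset$. Then it has regret at least $N_\Lambda\sqrt K/(4000B)$ on some instance with $|G^\star|=\Lambda$.*

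*(c) Fix $\Lambda\ge1$. Let $S$ be sufficiently large, $A\le e^{\sqrt S}$ and $H=(\Lambda+1)\lceil\log_2S\rceil$. There is a set $G^\star$ of size $\Lambda$ for which every algorithm, even knowing $G^\star$, has worst-case regret at least*
$$2^{-O(\Lambda+\sqrt{\log S})}\sqrt{S^{\Lambda+2}A^{\Lambda+1}K}.$$

Part (a) shows that $W^\circ$ governs the regret for every placement of the steps. When $S>|G^\star|$, it matches the leading term of Corollary 1(a) within $\tilde O(H^2\sqrt S)$. In part (c) the horizon is logarithmic in $S$, so the exponents of $S$, $A$ and $K$ in our upper bound for (M) are exact.

For part (b), note that $W_\Lambda\le(32e)^{\Lambda+1}N_\Lambda$. Taking $B=\sqrt{N_\Lambda}$ gives a minimax lower bound of $\Omega(\sqrt{N_\Lambda K})$ for unknown steps. Taking $B$ polynomial shows that the squaring in Corollary 1(c) is necessary.

## 8 Discussion

**Statistical vs. Computational Efficiency.** Updates (P) and (M) have the same guarantee when $\Lambda=1$. For larger $\Lambda$, update (P) loses a factor $S^{(\Lambda-1)/2}$, while competing with a larger class. We do not know the best power of $S$ attainable in polynomial time. We have also not determined the polynomial dependence on $H$, and for unknown steps our bounds differ by a factor $2^{O(\Lambda)}\tilde O(H^2\sqrt S)$.

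**Fixed vs. Moving Steps.** The audit needs one guess that is valid in all episodes. If the adversary may choose $\Lambda$ new steps in each episode, no small guess is valid. We leave that case open.

## References

- Abbasi-Yadkori, Bartlett, Kanade, Seldin, Szepesvári. Online learning in Markov decision processes with adversarially chosen transition probability distributions. NeurIPS 2013.
- Agarwal, Luo, Neyshabur, Schapire. Corralling a band of bandit algorithms. COLT 2017.
- Auer, Cesa-Bianchi, Freund, Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- Bubeck, Devanur, Huang, Niazadeh. Online auctions and multi-scale online learning. EC 2017.
- Cai, Yang, Jin, Wang. Provably efficient exploration in policy optimization. ICML 2020.
- Efroni, Shani, Rosenberg, Mannor. Optimistic policy optimization with bandit feedback. ICML 2020.
- Jin, Jin, Luo, Sra, Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. ICML 2020.
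- Jin, Liu, Rouyer, Chang, Wei, Luo. No-regret online reinforcement learning with adversarial losses and transitions. NeurIPS 2023.
- Kozuno, Ménard, Munos, Valko. Model-free learning for two-player zero-sum partially observable Markov games with perfect recall. NeurIPS 2021.
- Lattimore. The Pareto regret frontier for bandits. NeurIPS 2015.
- Li, Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
- Liu, Luo, Ratliff, Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.
- Luo, Wei, Lee. Policy optimization in adversarial MDPs: improved exploration via dilated bonuses. NeurIPS 2021.
- Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. NeurIPS 2015.
- Neu, Jonsson, Gómez. A unified view of entropy-regularized Markov decision processes. arXiv:1705.07798, 2017.
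- Nisan, Rudich, Saks. Products and help bits in decision trees. FOCS 1994.
- Pacchiano, Dann, Gentile, Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045, 2020.
- Raskhodnikova, Ron, Shpilka, Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. SIAM J. Comput., 2009.
- Schlisselberg, Lancewicki, Mansour. Online learning in MDPs with partially adversarial transitions and losses. arXiv:2602.09474, 2026.
- Tian, Wang, Yu, Sra. Online learning in unknown Markov games. ICML 2021.
- Wang, Ji, Shi, Zou. Minimax optimal adversarial reinforcement learning. arXiv:2611.38536, 2026.
- Zhang. B$^2$OMD: near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.

## Appendix A: Upper Bounds

Throughout, $G$ is the valid guess of Theorem 1. We write $\mathbb E_k$ for expectation given the earlier episodes and the adversary's choice for episode $k$. Quantities determined by this information are called *predictable*.

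### A.1 Failure Events

Let $E_k$ be the predictable event that, entrywise,
$$r_h^k\,p_h\le\underline p_h^k\le p_h\quad\text{for all }h\notin G^\star,\tag{A.1}$$
and let $E=\bigcap_kE_k$.

Chernoff's bound and $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$ show that, after $n$ visits to a pair, each entry satisfies $|\sqrt{\bar p}-\sqrt p|\le\sqrt{\iota/n}$ except with probability $2e^{-\iota}$. If $\theta<1$, the right side equals $\theta\sqrt{\bar p}$. Then $(1-\theta)^2\bar p\le p\le(1+\theta)^2\bar p$, which gives (A.1). If $\theta=1$, then (A.1) is trivial. A union bound over $h,s,a,s',n$ yields $\Pr(E^c)\le\delta/4$.

The next lemma adapts the argument of Neu (2015).

**Lemma 3.** *Fix $h$, a number $x>0$, and predictable functions $\alpha_k:\mathcal Z_h\to[0,1]$. The probability that $E$ holds and*
$$\sum_{k:\,G_k=G}\alpha_k(z_h^k)\,\omega_h^k>\sum_k\sum_{z\in\mathcal Z_h}\alpha_k(z)\rho_k(z)+\frac x{\gamma_G}$$
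*is at most $e^{-x}$.*

*Proof.* Write $\gamma=\gamma_G$. Let $w_k(z)=\mu_k(G)q^{\pi^G}(z;\underline p^k)$, with $\mu_k(G)=0$ if $G$ is inactive. This function is predictable. On $E_k$, summing over paths gives
$$\mathbb E_k\big[\kappa_h^k\mathbb 1\{G_k=G,z_h^k=z\}\big]=\mu_k(G)\,\rho_k(z)\,q^{\pi^G}(z;r^kp)\le\rho_k(z)w_k(z).$$

Let $y=\alpha_k(z_h^k)\kappa_h^k$ if $G_k=G$, and $y=0$ otherwise. Put $X_k=\gamma y/(w_h^k+\gamma)$. If $y>0$, the observed path has positive weight under $\underline p^k$, so $w_h^k>0$. Since $y\le1$, we then have
$$X_k\le\frac{\gamma y}{w_h^k+\gamma y}\le\ln\Big(1+\frac{\gamma y}{w_h^k}\Big).$$

Hence, on $E_k$, we have $\mathbb E_ke^{X_k}\le1+D_k\le e^{D_k}$, where $D_k=\gamma\sum_z\alpha_k(z)\rho_k(z)$. It follows that $\mathbb E\exp\big(\sum_k\mathbb 1_{E_k}(X_k-D_k)\big)\le1$. Markov's inequality completes the proof. ∎

We apply Lemma 3, for every $h$, with the following choices.

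- **Audit:** $\alpha_k\equiv1$ and $x=\iota$.
- **For (P):** $\alpha_k(z')=c_h^k(z)\mathbb 1\{z'=z\}$ for each of the at most $(SA)^H$ summaries $z$, and $x=2H\iota$.
- **For (M):** $\alpha_k(z)=q^\pi(z)c_h^k(z)$ for each of the $A^{SH}$ deterministic Markov policies, and $x=2HS\iota$.

Each item has total failure probability at most $He^{-\iota}\le\delta/8$. The *good event* is that $E$ holds and none of these failures occurs. It has probability at least $1-\delta$.

On the good event, the first item and Lemma 1 give $U(G)\le\gamma_GHW(G)K+H\iota$ at all times. Thus $G$ remains active, and every other guess is deactivated as soon as it exceeds its threshold. Each increment of $U$ is at most $H$, so
$$U(G')\le H^3\eta_{G'}W(G')K+2H\iota\qquad\text{for all }G'\in\mathcal G.\tag{A.2}$$

### A.2 Regret Analysis: Proof of Theorem 1

If $\eta_G<1/K$, the claimed bound exceeds $HK$ and is trivial. Otherwise, take an optimal comparator $\pi$ in (6.2), deterministic in case (M), and add the bounds of Lemmas 4–6. ∎

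**Lemma 4 (Bias Term).** *On the good event,*
$$\text{Term (i)}\le2H^3K\sum_{G'}\eta_{G'}W(G')+4H|\mathcal G|\iota+12H^2S\sqrt{AK\iota}.$$

*Proof.* Fix an episode, drop its index, and write $\eta,\gamma,\mu$ for the quantities of the played guess. This guess need not be valid. Let $X$ be the total cost of a fresh rollout of $\pi^{G_k}$, before its update, in the fixed MDP $(\hat p,\hat c)$. The rollout visits the observed pair at step $h$ with probability $w_h/\mu$. Therefore, using Cauchy–Schwarz for the second relation,
$$\mu\,\mathbb EX=\sum_hw_h\omega_h\ell_h,\qquad\mu\,\mathbb EX^2\le H\sum_hw_h\omega_h^2.$$

We claim that
$$(1-e^{-\eta v})/\eta\ge\mathbb EX-\eta H\,\mathbb EX^2.\tag{A.3}$$
We use $1-e^{-x}\ge x-x^2/2$ for $x\ge0$. For (M), the left side of (A.3) equals $\sum_\pi\nu(\pi)(1-e^{-\eta\hat V^\pi})/\eta$. The claim follows because $\sum_\pi\nu(\pi)(\hat V^\pi)^2\le\mathbb EX^2$ by Jensen's inequality.

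For (P), every surviving path has the observed records, so the rollout follows the Markov policy $\pi_h=\pi_h(\cdot|m_h,\cdot)$. Jensen's inequality and $-\ln x\ge1-x$ give, at each state,
$$\langle\pi_h,Q_h\rangle-\tfrac\eta2\langle\pi_h,Q_h^2\rangle\le V_h\le\langle\pi_h,Q_h\rangle.$$
By backward induction, $Q_h(s,a)$ lies between zero and the expected remaining cost of the rollout from $(s,a)$. Let $d_h$ be the rollout's visit probabilities. Then $\sum_{s,a}d_hQ_h^2\le\mathbb EX^2$ for each $h$, and likewise $v^2\le\mathbb EX^2$.

Lemma 2, whose second sum vanishes here, now gives $v\ge\mathbb EX-\frac{\eta H}2\mathbb EX^2$. Together with $(1-e^{-\eta v})/\eta\ge v-\eta v^2/2$, this proves (A.3).

Multiply (A.3) by $\mu$. Since $\gamma=H^2\eta$ and $w_h\omega_h=\kappa_h-\gamma\omega_h\le1$, we obtain
$$u\ge\sum_hw_h\omega_h\ell_h-\gamma\sum_h\omega_h\ge\sum_h\ell_h-\sum_h(1-\kappa_h)-2\gamma\sum_h\omega_h.$$
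Over all episodes, the last term sums to $2\sum_{G'}U(G')$, which is bounded by (A.2).

It remains to bound the discounting loss. We have $1-r\le4\theta$, and the $i$-th occurrence of a transition at a given step has $\theta\le\sqrt{2\iota/i}$. There are $S^2A$ transitions per step, so Cauchy–Schwarz gives
$$\sum_{k,h}(1-\kappa_h^k)\le4H\sum_{j<H}\sum_k\theta_j^k(s_j^k,a_j^k,s_{j+1}^k)\le8H^2\sqrt{2S^2AK\iota}.\qquad∎$$

**Lemma 5 (Mirror Descent Term).** *On the good event, if $\eta_G\ge1/K$, then $\text{Term (ii)}\le1+3HR(G)\iota/\eta_G$.*

*Proof.* Write $\eta=\eta_G$, and let $L_k$ be the value of $L$ before episode $k$. The concave function
$$F_k(\lambda)=\lambda-\frac1{|\mathcal G|}\sum_{G'\text{ active before episode }k}e^{\eta_{G'}(\lambda-L_k(G'))}$$
is maximized at $\lambda_k$. Deactivation only increases it, so
$$F_{k+1}(\lambda_{k+1})\ge F_{k+1}(\lambda_k)\ge F_k(\lambda_k)+u_k.$$
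Also $F_1(\lambda_1)\ge F_1(0)=-1$. Since $G$ remains active and $\mu_{K+1}(G)\le1$,
$$\sum_ku_k\le1+\lambda_{K+1}\le1+L_{K+1}(G)+\frac{\ln(|\mathcal G|/\eta)}\eta\le1+\sum_{k:\,G_k=G}v_k+\frac{2H\iota}\eta.$$

It now suffices to show that
$$\sum_{k:\,G_k=G}(v_k-\tilde V_k^\pi)\le HR(G)\ln A/\eta.$$

For (M), (A.1) gives $\hat V_k^\pi\le\tilde V_k^\pi$ when $G_k=G$. The quantity $\eta(v_k-\hat V_k^\pi)$ is the increment of $\ln\nu(\pi)$. These increments sum to at most $SH\ln A$.

For (P), take an episode with $G_k=G$. Apply Lemma 2 to the MDP with costs $\hat c^k$ and the kernel (6.1), but with $p$ in place of $\underline p^k$. In this MDP, $\pi$ has visit probabilities $q^\pi(m_h^k,s,a)$ and value $\tilde V_k^\pi$. The second sum in the lemma is nonpositive, because $\underline p^k\le p$ and $V^k\ge0$. Table entries with other records do not change, so
$$v_k-\tilde V_k^\pi\le\frac1\eta\sum_h\sum_{(m,s,a)\in\mathcal Z_h}q^\pi(m,s,a)\ln\frac{\pi_h^{\rm new}(a|m,s)}{\pi_h^{\rm old}(a|m,s)}.$$
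The weights $q^\pi$ do not depend on $k$, and each logarithm telescopes to at most $\ln A$. By Lemma 1, the weights sum to at most $HS^{|G|}$. ∎

**Lemma 6 (Optimism Term).** *On the good event, $\text{Term (iii)}\le2R(G)\iota/\eta_G$.*

*Proof.* By Lemma 1, $V^{k,\pi}=\sum_h\sum_{z\in\mathcal Z_h}q^\pi(z)\rho_k(z)c_h^k(z)$.

For (M), summing the inequalities of Section A.1 over $h$ bounds the term by $2H^2S\iota/\gamma_G$. For (P), multiply the inequality for $z$ by $q^\pi(z)$ and sum over $h$ and $z$. This gives $2H^2S^{|G|}\iota/\gamma_G$. Finally, substitute $\gamma_G=H^2\eta_G$. ∎

### A.3 Proof of Corollary 1

For (a), take $\mathcal G=\{G^\star\}$ and $\mathcal W=W(G^\star)$. For (M), we may first replace $G^\star$ by a superset of least width. For (b), take all sets of size $\Lambda$ and $\mathcal W=W_\Lambda$.

In both cases use the common step size $\eta=\sqrt{R\iota/(H^2\mathcal WK)}$. The first two terms of Theorem 1 total at most $7H^2\sqrt{R\mathcal WK\iota}$. If $K\ge\mathcal W\iota$, the third is at most $4H\sqrt{\mathcal WK\iota}$, because $|\mathcal G|\le\mathcal W$. Otherwise the trivial bound $HK$ suffices.

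For (c), take $\mathcal G=\{G:W_{|G|}\le\sqrt K\}$ and $\eta_G=1/(H^2W_{|G|}\sqrt K)$. If $G^\star\notin\mathcal G$, the claim is trivial. Otherwise, the first term is $5H^3RW_\Lambda\sqrt K\iota$. There are at most $H$ sizes of guesses, so the second term is at most $2H^2\sqrt K$ and the third at most $4H^2\sqrt K\iota$. ∎

## Appendix B: Proof of Theorem 2

### B.1 A Lock

We use a variant of the combination lock of Tian et al. (2021). A *gate* is a triple of a step, a state and an action. The learner steers deterministically through one gate from each of the sets $\mathcal Y_1,\dots,\mathcal Y_{\Lambda+1}$, in order. An *arm* is a tuple $(y_1,\dots,y_{\Lambda+1})$ of gates. Fix a set $\Gamma$ of *good* arms and a gap $\Delta$. Let $\varepsilon=1/(\Lambda+1)$ and $\sigma=(1-\varepsilon)^\Lambda\ge1/e$.

In every episode, each gate $y$ in the first $\Lambda$ sets receives an independent coin $\xi(y)\in\{0,1\}$ of mean $1-\varepsilon$. If $\xi(y)=0$, the gate leads to an absorbing, cost-free dead state. Put $\chi(y)=(\xi(y)-1+\varepsilon)/\varepsilon$. This variable has mean zero and equals one when $\xi(y)=1$.

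Only the gates $y\in\mathcal Y_{\Lambda+1}$ carry a cost. It is Bernoulli with mean
$$\frac12-\Delta\sum_{(y_1,\dots,y_\Lambda,y)\in\Gamma}\ \prod_{j\le\Lambda}\chi(y_j).$$
In each application $\Delta\to0$ as $K\to\infty$. So for large $K$ this mean lies in $[0,1]$, and $\mathrm{kl}(\frac12,\frac12-\Delta)\le4\Delta^2$.

Say that the learner *pulls* the arm that it would follow if it kept surviving. The law of the index of the gate at which it dies does not depend on that arm or on $\Gamma$. Given survival, the product belonging to any other arm with the same last gate contains an independent factor of mean zero. The observed cost therefore has mean $\frac12-\Delta\mathbb 1\{\text{the pulled arm is good}\}$.

Thus any learner can be simulated in a Bernoulli bandit with these means. Its expected cost in the MDP is $\sigma$ times its expected cost in the bandit. It suffices to compare it with a policy chosen before the coins are drawn, since the best policy in hindsight is no worse.

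### B.2 Proof of Part (a)

Start each segment of $G^\star$ at a fixed live state. In a segment of length $l$, use the first $l-1$ actions to select one of $\min\{S-1,A^{l-1}\}$ live states. The state-action pairs reached at the last step are the gates. The number of arms is
$$N=\prod_i\min\{(S-1)A,A^{l_i}\}\ge(1-1/S)^{|G^\star|+1}W^\circ(G^\star),$$
and $N\ge2$. Each arm is followed by a Markov policy.

Let one uniformly random arm be good, with $\Delta=\frac18\sqrt{N/K}$. Compare with $\Gamma=\emptyset$, using the chain rule for KL divergence and Pinsker's inequality. The good arm is pulled in expectation at most $K/N+K\sqrt{2\Delta^2K/N}\le3K/4$ times. The regret is therefore at least $\sigma\Delta K/4\ge\sqrt{NK}/100$. ∎

### B.3 Proof of Part (b)

The trade-off argument follows Lattimore (2015). At step 1, one action exits to the dead state at cost $\sigma(1-\Delta)/2$. The other actions enter a sequence of $\Lambda+1$ blocks, each of length $l=\lfloor(H-1)/(\Lambda+1)\rfloor$. Remaining steps are cost-free.

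Let $n=\lfloor\log_2(S-2)\rfloor-1$. Each block starts in a waiting state, which the learner must leave during one of the first $l-n-1$ steps. It then descends a binary tree of depth $n$. Each action at a leaf, at each possible step, is a gate. Survivors stay in a resting state until the next block.

Including the dead state, this uses $2^{n+1}+2\le S$ states. We have $2^n\ge S/8$ and $l-n-1\ge l/2\ge H/(4(\Lambda+1))$. Hence there are $N\ge\max\{2,N_\Lambda\}$ arms.

A coin that does not appear in the costs can be absorbed into a fixed stochastic kernel. So $\Gamma=\emptyset$ needs no adversarial step, and a single good arm needs $\Lambda$.

Set $\Delta=\sigma N/(64B\sqrt K)$. When $\Gamma=\emptyset$, each pull costs $\sigma\Delta/2$ more than exiting. Some arm is therefore pulled in expectation at most $\min\{K/2,\ 2B\sqrt K/(\sigma\Delta N)\}$ times. Make that arm good. The KL divergence from the first transcript law to the second is at most $1/8$, so the arm is now pulled at most $3K/4$ times in expectation. Every other choice loses at least $\sigma\Delta/2$. The regret is at least $\sigma\Delta K/8\ge N\sqrt K/(4000B)$. ∎

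### B.4 Proof of Part (c)

To gain a further factor close to $\sqrt S$, we let the adversary announce a context after the first gate. We hide the best first gate by matching low-order statistics, as in lower bounds for support-size estimation (Raskhodnikova et al., 2009). We need a product principle in the style of Nisan et al. (1994).

**Lemma 7.** *Suppose that a learner adaptively samples from independent tasks, at most $t$ times from each. Let $f_j\ge0$ be a function of the transcript of task $j$. If $\mathbb Ef_j\le\beta_j$ for every strategy that samples task $j$ alone at most $t$ times, then $\mathbb E\prod_jf_j\le\prod_j\beta_j$.*

*Proof.* Let $\phi_j$ be the largest expected final value of $f_j$ attainable from the current transcript of task $j$, with its remaining budget. Stopping is allowed, so $\phi_j\ge f_j$. A sample from task $j$ leaves the other factors unchanged and, by independence, does not increase $\phi_j$ in conditional expectation. Thus $\prod_j\phi_j$ is a supermartingale, with initial value at most $\prod_j\beta_j$. ∎

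**The MDP.** Let $n=\lceil\log_2S\rceil-1$, so that $S/2\le2^n\le S-1$. The live states are the strings in $\{0,1\}^n$. There are $\Lambda+1$ segments of length $n+1$. Each of the first $n$ actions of a segment deletes the first bit of the state and appends the parity of the action. The last step has $Y=2^nA$ gates.

Let $J$ be a power of two in $[\sqrt n,2\sqrt n)$, and put
$$g=2^{1-J},\qquad M=\Big\lfloor\frac{g2^n}{16H}\Big\rfloor,\qquad t=\Big\lceil\frac{32K}{YM}\Big\rceil,\qquad\beta=(100M)^{-1/J},\qquad\Delta^2=\frac{\beta Y^\Lambda}{4tJ}.$$

Draw independent uniform strings $x_j(i)$, for $j\in[\Lambda]$ and $i\in[M]$, once and for all. In each episode the adversary draws a uniform context $i\in[M]$, and survivors of the $j$-th gate move to $x_j(i)$.

We give the learner all the strings, and reveal $i$ after its first gate. The resulting bandit game is as follows. The learner picks a first gate $y$, sees $i$, and then picks one of the $Y^\Lambda$ continuations, which form the *cell* $(y,i)$. The good arms depend on the context.

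Split each cell into $J$ equal groups, and give each group a binary label. A group labeled 1 contains one uniformly placed good arm, and a group labeled 0 contains none. Choose $y^\star$ uniformly. Independently across cells, draw the label vector uniformly among vectors of odd weight if $y=y^\star$, and of even weight otherwise. Every cell of $y^\star$ then contains a good arm. Any other cell contains none with probability $g$.

**The Comparator.** For each $i$, choose a uniformly random good arm of the cell $(y^\star,i)$. By symmetry these continuations are uniform, and they are independent across $i$. At each step after the first gate, the path for context $i$ is therefore at a uniform state, independently of the other paths.

A given path shares a step and state with another with probability at most $MH/2^n\le g/16$. One Markov policy can pass through $y^\star$ and follow all the paths that meet no other. In expectation it misses a good arm in at most $gK/16$ episodes.

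**The Learner.** Let $\mathcal E_y$ be the event that some cell of $y$ is visited more than $t$ times. First consider the environment in which all cells have even weight. By Markov's inequality, averaged over $y$, the gate $y$ is used at least $Mt/2$ times with probability at most $1/16$. The contexts at its successive uses are independent and uniform. A Chernoff bound then gives, for large $K$,
$$\frac1Y\sum_y\Pr(\mathcal E_y)\le\frac1{16}+Me^{-t/6}\le\frac18.\tag{B.1}$$

Fix $y$, and stop the game just before any cell of $y$ is sampled for the $(t+1)$-th time. Let $\mathbb Q$ be the law of the stopped transcript when the labels in the cells of $y$ are independent fair bits and all other cells have even weight.

Under $\mathbb Q$, the labels of $y$ remain independent given the transcript. Let $b_{ij}$ be the posterior mean of $(-1)^{\text{label}}$ for group $j$ of cell $(y,i)$. It depends only on that group's samples. Making all cells of $y$ even, or all odd, gives transcript laws with $\mathbb Q$-densities
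$$\prod_i(1+B_i)\quad\text{and}\quad\prod_i(1-B_i),\qquad\text{where }B_i=\prod_jb_{ij}.$$

Consider one group, sampled alone at most $t$ times, with transcript laws $P_0$ and $P_1$ under the two labels. Then
$$\mathbb Eb^2=\frac12\sum\frac{(P_0-P_1)^2}{P_0+P_1}\le\sum\big(\sqrt{P_0}-\sqrt{P_1}\big)^2\le\mathrm{KL}(P_0\|P_1)\le\frac{4t\Delta^2}{Y^\Lambda/J}=\beta.$$
The last inequality uses convexity over the position of the good arm, and the chain rule.

For a strategy acting on one cell, $\mathbb EB_i=0$, and Lemma 7 applied to the groups gives $\mathbb EB_i^2\le\beta^J$. Applying Lemma 7 to the cells gives
$$\mathbb E_{\mathbb Q}\prod_i(1\pm B_i)^2\le(1+\beta^J)^M\le e^{1/100}.$$
Both laws are thus within total variation $\frac12\sqrt{e^{1/100}-1}<1/16$ of $\mathbb Q$. The stopped transcript determines $\mathcal E_y$. With (B.1), this shows that $\Pr(\mathcal E_{y^\star})\le1/4$ in the true environment. Outside this event, $y^\star$ is used at most $Mt\le K/2$ times.

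Next, $gM=S^{1-o(1)}$ and $A\le e^{\sqrt S}$. By a Chernoff bound, with probability at least $1-Ye^{-gM/8}\ge3/4$, every $y\ne y^\star$ has at least $gM/2$ cells without a good arm. The context is independent of the first gate. So the learner misses a good arm in expectation in at least $\frac12\cdot\frac K2\cdot\frac g2=gK/8$ episodes.

**Conclusion.** For large $K$ we have $t\le33K/(YM)$, so the regret is at least
$$\frac{\sigma\Delta gK}{16}\ge\frac{g}{16e}\sqrt{\frac{\beta MY^{\Lambda+1}K}{132J}}.$$
Each of $g$, $\beta$, $1/J$ and $M/S$ is at least $2^{-O(\Lambda+\sqrt{\log S})}$, and $Y\ge SA/2$. This proves the claim. ∎
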